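\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[round]{natbib}
\usepackage[colorlinks,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\sgd}{\sigma_{\mathrm{sgd}}}

\title{Demographic Parity under Private Post-processing:\\ A Short Proof of the Fairness Guarantee for DP2DP}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The DP2DP algorithm of Say, Denis and Pinot adjusts a multi-class classifier towards demographic parity by noisy gradient descent on a smoothed dual objective. Their main theorem bounds the expected unfairness of its output. We give a short proof of this bound, with the same four terms. It rests on two observations. The predicted label and its softmax surrogate are bracketed by the same two orthants, which handles smoothing, ties and sampling together. Also, any violated constraint lets one decrease the objective by increasing a single multiplier. The original statement omits three conditions that its proof uses, and does not say what its margin constant depends on. We make these points explicit and show by examples that the bound fails without them.
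\end{abstract}

{\bf Keywords.} Demographic parity, Post-processing, Differential privacy, Stochastic gradient descent.

\section{Introduction}\label{sec:intro}

A classifier built from personal data may have to treat groups alike and also protect the people in its sample. Post-processing is a convenient way to address both requirements, because only a few parameters remain to be fitted.

\paragraph*{Fairness.} Demographic parity asks that every label be predicted at nearly the same rate in each group. \citet{denis} enforce it by shifting the class scores. They compute the shifts by exactly minimizing a non-smooth convex function of $N$ unlabeled points, and the unfairness exceeds its target by $\mathcal O(1/\sqrt N)$.

\paragraph*{Privacy.} A common way to make such a computation differentially private \citep{dwork} is to run stochastic gradient descent with added Gaussian noise \citep{bassily}. The result is only an approximate minimizer, so a fairness proof can no longer rely on exact optimality conditions.

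\paragraph*{Integrating Fairness \& Privacy.} The DP2DP algorithm of \citet{say} applies this method to a log-sum-exp smoothing of the objective. Their main result, Theorem~5.1, bounds the excess unfairness by a sampling term, a smoothing term and an optimization term. The proof compares the softmax with the uniform distribution on its maximizers, splits the gradient according to ties, and counts the tied sample points. It then bounds the whole gradient through operator-norm smoothness estimates.

\paragraph*{Our contributions.} We prove the same inequality (Theorem~\ref{thm:main}) with two short arguments in place of those steps. A bracketing inequality compares the true disparity of the classifier directly with the smoothed disparity on the sample. A step along one coordinate then bounds the smoothed disparity by the optimization error. The only non-elementary result we quote is the textbook uniform law for VC classes. We prove the required bound for stochastic gradient descent in full.

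If its constants are independent of the tuning parameters, the printed theorem is false without further hypotheses (Proposition~\ref{prop:necessary}). We therefore prove it under the three conditions that the original proof uses. We cover both the data-dependent margin of that proof and a deterministic margin. The same two arguments give the rate $\log(N)/\sqrt N$ for scores with bounded densities, and for arbitrary scores if predictions are randomized. The noise levels in Theorem~\ref{thm:main} are arbitrary, and we neither use nor revisit the privacy accounting of \citet{say}.

\paragraph*{Closely Related Work.} The algorithm, the form of the bound and its three sources of error are due to \citet{say}, who build on \citet{denis}. We know of no other proof of this bound. \citet{cht24,cht25} control the constraints of randomized softmax predictors through the negative part of the dual gradient, and we use the same one-sided view. Bounding infeasibility by the square root of a dual gap is standard; see, e.g., \citet{lu}. Our last-iterate argument is that of \citet[Theorem~2]{shamir}, and bracketing by margins is a classical device in learning theory. What we add is their combination for the deterministic output of DP2DP. For binary labels, \citet{xue} obtain private fairness guarantees with different algorithms.

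\section{Preliminary on Fairness}\label{sec:background}

Let $X$ be a feature vector, $S\in\mathcal S=\{-1,1\}$ a sensitive attribute, and $K\ge2$ the number of classes. We assume $\pi_{\min}=\min_s\PP[S=s]>0$ and write $\mu_s$ for the law of $X$ given $S=s$.

\paragraph*{Demographic parity constraint.} A classifier $g$ with values in $[K]$ has unfairness
\[
\U(g)=\max_{k\in[K]}\Big|\sum_{s\in\mathcal S}s\,\mu_s\big(g(\cdot,s)=k\big)\Big|\le1 .
\]
The goal is $\U(g)\le\rho$ for a given $\rho\ge0$. If $g$ is randomized, the probabilities include its own randomness.

\paragraph*{Data.} We have an i.i.d.\ sample $D_N=(X_i,S_i)_{i\le N}$. Group $s$ contains $N_s$ of these points, with empirical measure $\hat\mu_s$. We write $\nu f$ for the integral of $f$ against a measure $\nu$.

\section{DP2DP: The Algorithm and Its Objective}\label{sec:method}

\paragraph*{Phase 1.} Separate labeled data provide scores $\bar p_k(x,s)\in[0,1]$, $k\in[K]$. We regard these functions as fixed.

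\paragraph*{Phase 2.} Let $\bar\pi_s$ be $N_s/N$ plus $\mathcal N(0,\sigma_\pi^2)$ noise. For $\lambda=(\lambda^{(1)},\lambda^{(2)})\in\R_+^{2K}$, put $\theta=\lambda^{(1)}-\lambda^{(2)}$. The corrected scores, their softmax and their margins are the following functions of $(x,\lambda)$:
\[
\ell^s_k=\bar\pi_s\bar p_k(x,s)-s\theta_k,\qquad
q^s_k=\frac{e^{\ell_k^s/\beta}}{\sum_je^{\ell_j^s/\beta}},\qquad
m_k^s=\ell_k^s-\max_{j\ne k}\ell_j^s ,
\]
where $\beta>0$. Let $g_\lambda(x,s)\in\arg\max_k\ell_k^s$, with any deterministic rule for ties. The algorithm minimizes the convex function
\[
H(\lambda)=\sum_{s\in\mathcal S}\hat\mu_s\Big(\beta\log\sum_ke^{\ell_k^s/\beta}\Big)+\rho\sum_k\big(\lambda^{(1)}_k+\lambda^{(2)}_k\big)
\]
over the box $\Lambda=[0,C_\lambda]^{2K}$. From any $\lambda^1\in\Lambda$, it takes projected steps
\[
\lambda^{t+1}=\Pi_\Lambda(\lambda^t-\eta_t\bar u_t),\qquad
\bar u_t=\frac1b\Big(\sum_{i=1}^bu_{t,i}+Z_t\Big),\qquad Z_t\sim\mathcal N(0,\sgd^2I_{2K}).
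\]
To form $u_{t,i}$, it draws $s$ uniformly from $\mathcal S$, draws $x$ from $\hat\mu_s$, and evaluates $2s(-q^s,q^s)+\rho\one$ at $(x,\lambda^t)$. The output is $\hat g_\rho=g_{\lambda^T}$. If a group is empty, the output may be any classifier.

The box has diameter $R=\sqrt{2K}\,C_\lambda$. Given the past, $\bar u_t$ has mean $\nabla H(\lambda^t)$. Since $\|q^s\|_2\le1$, its second moment is at most
\[
G^2=\big(2\sqrt2+\rho\sqrt{2K}\big)^2+2K\sgd^2/b^2 .
\]

\section{Fairness guarantees}\label{sec:guarantees}

We use the following conditions. Each is used in the proof of \citet{say}, as the discussion below explains.
\begin{itemize}
\item[(A1)] For each $s$ and $j\ne k$, the law of $(\bar p_k-\bar p_j)(\cdot,s)$ under $\mu_s$ has no atoms.
\item[(A2)] The steps are $\eta_t=R/(G\sqrt t)$, or they all equal $R/(G\sqrt T)$.
\item[(A3)] When both groups are sampled, $\Lambda$ contains a minimizer of $H$ over $\R_+^{2K}$, except on an event of probability at most $1/\sqrt N$.
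\end{itemize}
By Lemma~\ref{lem:box}, (A3) holds if $C_\lambda\ge2$, $\sigma_\pi\le1/\sqrt N$ and $N\ge4$. Let $\hat\gamma$ be the smallest nonzero value of $|m_k^{S_i}(X_i;\lambda^T)|$ over $i\in[N]$ and $k\in[K]$, with $\hat\gamma=\infty$ if there is none.

\begin{theorem}\label{thm:main}
Assume {\rm(A1)--(A3)} and $T\ge2$. There are $C_1>0$, depending only on $K$ and $\pi_{\min}$, and $\gamma>0$ such that, with $C_2=4K$,
\begin{equation}\label{eq:main}
\E\,\U(\hat g_\rho)\le\rho+\frac{C_1}{\sqrt N}+C_2e^{-\gamma/\beta}
+4\sqrt{\tfrac{\sqrt{2K}C_\lambda\log T}{\beta\sqrt T}\Big(2\sqrt2+\rho\sqrt{2K}+\tfrac{\sgd\sqrt{2K}}b\Big)} .
\end{equation}
The expectation covers $D_N$ and all the randomness of Phase~2. The number $\gamma$ depends only on $\PP$, $\bar p$, $N$ and $\sigma_\pi$. The bound also holds with $\E\,e^{-\hat\gamma/\beta}$ in place of $e^{-\gamma/\beta}$.
\end{theorem}

\begin{proof}[Proof sketch]
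Up to an error $Ke^{-\gamma/\beta}$, both $\one\{g_\lambda=k\}$ and $q_k^s$ lie between the indicators of $\{m_k^s>\gamma\}$ and $\{m_k^s>-\gamma\}$. These sets are orthants in the score differences, so their empirical and true masses are uniformly close. It remains to bound the softmax disparity on the sample. If it exceeds $\rho$ by $v$, raising one multiplier by $2\beta v$ lowers $H$ by at least $\beta v^2$. Hence $\beta v^2$ is at most the optimization error. Appendix~\ref{app:fairness} gives the complete proof.
\end{proof}

Since $\gamma$ depends on $N$, substituting $\beta=2\gamma/\log N$ in \eqref{eq:main} does not by itself give the rate of \citet[Corollary~5.1]{say}. Our lemmas give that rate in two settings.

\begin{corollary}\label{cor:rate}
Assume {\rm(A2)}, $N\ge4$, $T=N^2$, $C_\lambda\ge2$ and $\sigma_\pi\le1/\sqrt N$. Then
\[
\E\,\U(g)\le\rho+C_*\frac{\log N}{\sqrt N}
\]
in each of the following cases:
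\begin{itemize}
\item[(i)] $g=\hat g_\rho$, $\beta=1/\sqrt N$, and the laws in {\rm(A1)} have densities bounded by $M$;
\item[(ii)] $g$ draws its label from $q^s(x;\lambda^T)$, $\beta=1/\log N$, and the scores are arbitrary.
\end{itemize}
Here $C_*$ depends only on $K,\pi_{\min},C_\lambda,b,\rho,\sgd$ and, in case {\rm(i)}, on $M$.
\end{corollary}

\paragraph*{Discussion.} We compare Theorem~\ref{thm:main} with Theorem~5.1 of \citet{say}.

\emph{Atoms.} Their statement allows any scores. However, their Lemma~D.4 imports a bound on ties from \citet{denis}, who first perturb the scores so that (A1) holds.

\emph{Step sizes.} Their main text allows any fixed $\eta\le2\beta$. The version they prove, Theorem~D.1, uses $\eta_t=R/(G\sqrt t)$. Our result covers that schedule and also the fixed step $\min\{2\beta,R/(G\sqrt T)\}$. Indeed, if $2\beta<R/(G\sqrt T)$, then $RG/(\beta\sqrt T)>2G^2\ge16$, and the last term of \eqref{eq:main} exceeds $1$.

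\emph{The box.} Their Lemmas~B.3 and~D.3 take $C_\lambda$ large enough for $\Lambda$ to contain a minimizer, which implies (A3).

\emph{The margin.} Their proof obtains $\gamma$ by applying a pointwise softmax estimate to the sample, which yields the random margin $\hat\gamma$. Their statement treats $\gamma$ as a constant. If that constant may depend on $\beta$, the claim is trivial: take $\gamma=\beta$ and $C_2=e$. Our deterministic $\gamma$ does not depend on $\beta$ or $T$.

Proposition~\ref{prop:necessary} shows that none of (A1)--(A3) can be dropped, and that $\gamma$ must depend on both $N$ and $\bar p$.

The new argument also avoids two gaps in the original one. Their Lemma~D.3 asserts that $\nabla H$ becomes small, but by \eqref{eq:grad} below $\|\nabla H\|_\infty\ge\rho$ everywhere. Their Lemma~D.2 replaces $K-1$ different thresholds by a common one, which is justified only for $K=2$.

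\section{Perspectives}

Our bounds concern unfairness only. It would be useful to know whether the same bracketing gives an equally short bound on the excess risk. Another question is what rate holds under (A1) and a modulus of continuity weaker than a bounded density, once the noise is calibrated to a fixed privacy budget.

\appendix
\begin{center}\Large\textbf{APPENDIX}\end{center}

\section*{ORGANIZATION OF THE APPENDIX}
Appendix~\ref{app:tools} fixes notation and states the result we quote. Appendix~\ref{app:fairness} proves Theorem~\ref{thm:main} and then Corollary~\ref{cor:rate}. Appendix~\ref{app:discussion} examines the hypotheses and is not needed for the theorem.

\section{COMPLEMENTARY DEFINITIONS}\label{app:tools}

Suppose both groups are sampled. Define the true disparity, the softmax disparity on the sample, and the optimization error by
\[
d_k(\lambda)=\sum_ss\,\mu_s(g_\lambda=k),\qquad
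\hat d_k(\lambda)=\sum_ss\,\hat\mu_sq_k^s,\qquad
\Gamma(\lambda)=H(\lambda)-\inf_{\R_+^{2K}}H .
\]
Then $\U(g_\lambda)=\max_k|d_k(\lambda)|$. Differentiating $H$ gives
\begin{equation}\label{eq:grad}
\partial H/\partial\lambda_k^{(1)}=\rho-\hat d_k,\qquad \partial H/\partial\lambda_k^{(2)}=\rho+\hat d_k .
\end{equation}
Let $\mathcal A_s$ be the family of sets
\[
\big\{x:\ a\,(\bar p_k-\bar p_j)(x,s)>t_j\text{ for all }j\ne k\big\},\qquad k\in[K],\ a\in\R,\ t\in\R^{K-1}.
\]
Put $\Delta_s=\sup_{A\in\mathcal A_s}|\mu_s(A)-\hat\mu_s(A)|$ and $\Delta=\Delta_1+\Delta_{-1}$.

\begin{theorem}[{\citealp[Theorem~8.3.23]{vershynin}}]\label{thm:vc}
Let $\hat\mu$ be the empirical measure of $n$ independent draws from $\mu$. If a family of sets $\mathcal A$ has VC dimension at most $V$, where $V\ge1$, then $\E\sup_{A\in\mathcal A}|\mu(A)-\hat\mu(A)|\le c_0\sqrt{V/n}$ for an absolute constant $c_0$.
\end{theorem}

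\section{FAIRNESS PROOFS}\label{app:fairness}

\subsection{Proof Outline}
Lemmas~\ref{lem:bracket} and~\ref{lem:vc} compare $d_k$ with $\hat d_k$ uniformly in $\lambda$. Lemmas~\ref{lem:step} and~\ref{lem:sgd} bound $\hat d_k$ at the last iterate.

\subsubsection{Smooth Approximation}

\begin{lemma}\label{lem:bracket}
For all $\lambda$, $k$ and $\gamma>0$, and either choice of $\nu_s\in\{\mu_s,\hat\mu_s\}$,
\[
|d_k(\lambda)-\hat d_k(\lambda)|\le2\Delta+4Ke^{-\gamma/\beta}+\sum_s\nu_s\big(|m_k^s|\le\gamma\big).
\]
\end{lemma}
\begin{proof}
Fix $s$. Let $I=\{m_k^s>\gamma\}$, $O=\{m_k^s>-\gamma\}$ and $\varepsilon=Ke^{-\gamma/\beta}$. A class whose score trails another by at least $\gamma$ has softmax weight at most $e^{-\gamma/\beta}$. So $q_k^s\ge1-\varepsilon$ on $I$, and $q_k^s\le\varepsilon$ outside $O$. Hence
\[
\one_I-\varepsilon\le f\le\one_O+\varepsilon\qquad\text{for both }f=q_k^s\text{ and }f=\one\{g_\lambda=k\}.
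\]
Since $I,O\in\mathcal A_s$, the numbers $\hat\mu_sq_k^s$ and $\mu_s(g_\lambda=k)$ both lie in
\[
\big[\nu_s(I)-\Delta_s-\varepsilon,\ \nu_s(O)+\Delta_s+\varepsilon\big].
\]
This interval has length at most $2\Delta_s+2\varepsilon+\nu_s(|m_k^s|\le\gamma)$. Sum over $s$.
\end{proof}

\subsubsection{Empirical Deviation Bounds}

\begin{lemma}\label{lem:vc}
If $N_s\ge1$, then $\E[\Delta_s\mid S_1,\dots,S_N]\le2c_0\sqrt{K^3/N_s}$.
\end{lemma}
\begin{proof}
The sets with $a=0$ are trivial, so by rescaling we may take $a=\pm1$. For each of the $2K$ pairs $(k,a)$, the sets are preimages of upper orthants of $\R^{K-1}$ under a fixed map. Among any $K$ points of $\R^{K-1}$, some $K-1$ attain all the coordinate minima, and an upper orthant containing these contains the last point too. The VC dimension is therefore less than $K$. Given the $S_i$, the points of group $s$ are i.i.d.\ with law $\mu_s$. Apply Theorem~\ref{thm:vc} to each pair $(k,a)$ and add.
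\end{proof}

\subsubsection{Private Optimization}

\begin{lemma}\label{lem:step}
For all $\lambda\in\R_+^{2K}$ and $k$, we have $|\hat d_k(\lambda)|\le\rho+\sqrt{\Gamma(\lambda)/\beta}$.
\end{lemma}
\begin{proof}
Suppose $v=|\hat d_k(\lambda)|-\rho>0$. One of the two derivatives in \eqref{eq:grad} equals $-v$. The second derivative of $H$ in that coordinate is
\[
\frac1\beta\sum_s\hat\mu_s\big(q_k^s(1-q_k^s)\big)\le\frac1{2\beta}.
\]
Increasing the coordinate by $h=2\beta v$ keeps us in $\R_+^{2K}$ and lowers $H$ by at least $vh-h^2/(4\beta)=\beta v^2$. Thus $\beta v^2\le\Gamma(\lambda)$.
\end{proof}

The next lemma follows \citet{shamir}. We include the argument to cover both schedules in (A2).

\begin{lemma}\label{lem:sgd}
Under {\rm(A2)}, for $T\ge2$, we have $\E[H(\lambda^T)\mid D_N,\bar\pi]-\min_\Lambda H\le7RG\log(T)/\sqrt T$.
\end{lemma}
\begin{proof}
Condition on $(D_N,\bar\pi)$ and set $\delta=RG/\sqrt T$. Fix $j\le T$ and $n=T-j+1$. Let $z$ be $\lambda^j$ or a fixed point of $\Lambda$, and put $a_t=\E\|\lambda^t-z\|_2^2\le R^2$. Projection is nonexpansive and $H$ is convex, so for $t\ge j$,
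\[
a_{t+1}\le a_t-2\eta_t\,\E[H(\lambda^t)-H(z)]+\eta_t^2G^2 .
\]
Divide by $\eta_t$ and sum by parts:
\[
2\sum_{t=j}^T\E[H(\lambda^t)-H(z)]
\le\frac{a_j}{\eta_j}+R^2\Big(\frac1{\eta_T}-\frac1{\eta_j}\Big)+G^2\sum_{t=j}^T\eta_t
\le\frac{a_j}{\eta_j}+3n\delta .
\]
The last step uses $\frac12\sum_{t=j}^Tt^{-1/2}\le\sqrt T-\sqrt{j-1}\le n/\sqrt T$.

Let $f_t=\E H(\lambda^t)-\min_\Lambda H$, and let $F_n$ be the average of the last $n$ values $f_j,\dots,f_T$. Taking $j=1$ and $z$ a minimizer gives $F_T\le2\delta$, because $a_1/\eta_1\le T\delta$. Taking $z=\lambda^j$ gives, for $n\ge2$,
\[
(n-1)(F_{n-1}-F_n)=F_n-f_j\le\tfrac32\delta .
\]
Therefore $f_T=F_1\le2\delta+\frac32\delta(1+\log T)\le7\delta\log T$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

Let $\mathcal E$ be the event that $N_s\ge N\pi_{\min}/2$ and $\bar\pi_s\ne0$ for both $s$, and that $\Lambda$ contains a minimizer of $H$ over $\R_+^{2K}$. It is determined by $(D_N,\bar\pi)$. Almost surely $\bar\pi_s\neq0$ when $N_s\ge1$, so Chebyshev's inequality and (A3) give
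\[
\PP(\mathcal E^c)\le\frac8{N\pi_{\min}}+\frac1{\sqrt N}.
\]
Outside $\mathcal E$ we use $\U\le1$. On $\mathcal E$, Lemmas~\ref{lem:bracket} and~\ref{lem:step} give, for all $\gamma>0$ simultaneously,
\begin{equation}\label{eq:master}
\U(\hat g_\rho)\le\rho+2\Delta+4Ke^{-\gamma/\beta}+\sqrt{\Gamma(\lambda^T)/\beta}+\max_k\sum_s\nu_s\big(|m_k^s|\le\gamma\big).
\end{equation}
By Lemmas~\ref{lem:vc} and~\ref{lem:sgd} and Jensen's inequality,
\begin{equation}\label{eq:means}
\E[\Delta\one_{\mathcal E}]\le4c_0\sqrt{\frac{2K^3}{N\pi_{\min}}},\qquad
\E\Big[\sqrt{\Gamma(\lambda^T)}\,\one_{\mathcal E}\Big]\le\sqrt{\frac{7RG\log T}{\sqrt T}} .
\end{equation}
Since $\sqrt7<4$ and $G\le2\sqrt2+\rho\sqrt{2K}+\sgd\sqrt{2K}/b$, it remains only to absorb the last term of \eqref{eq:master} into $C_1/\sqrt N$.

Take $\nu_s=\mu_s$, and let
\[
Q(r)=\max_{s,\,j\ne k}\ \sup_{t\in\R}\ \mu_s\big(|(\bar p_k-\bar p_j)(\cdot,s)-t|\le r\big).
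\]
A continuous distribution function is uniformly continuous, so (A1) gives $Q(r)\to0$ as $r\to0$. A union bound over $j\ne k$ shows that, for every $\lambda$,
\begin{equation}\label{eq:slab}
\mu_s\big(|m_k^s|\le\gamma\big)\le K\,Q(\gamma/|\bar\pi_s|).
\end{equation}
By bounded convergence, we can choose $\gamma>0$ with
\[
K\sum_s\E\big[Q(\gamma/|\bar\pi_s|)\one\{\bar\pi_s\ne0\}\big]\le1/\sqrt N .
\]
This choice involves only $\PP$, $\bar p$, $N$ and $\sigma_\pi$, and it proves \eqref{eq:main}.

For the version with $\hat\gamma$, take $\nu_s=\hat\mu_s$ and let $\gamma$ increase to $\hat\gamma$ in \eqref{eq:master}. The last term then counts only sample points where $\ell_k^s=\ell_j^s$ for some $j\ne k$. By (A1), each score difference almost surely takes distinct values on the sample points of a group. Each $j$ thus accounts for at most one point, and the term is at most $\sum_sK/N_s\le4K/(N\pi_{\min})$.

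Both versions hold with $C_1=8c_0\sqrt{2K^3/\pi_{\min}}+(4K+8)/\pi_{\min}+2$. \qed

\subsection{Proof of Corollary~\ref{cor:rate}}

Condition (A3) holds by Lemma~\ref{lem:box}. The bounds on $\PP(\mathcal E^c)$ and in \eqref{eq:means} did not use (A1), so they apply in both cases.

(i) Restrict $\mathcal E$ further by requiring $\min_s\bar\pi_s\ge\pi_{\min}/4$. By Chebyshev's inequality, this costs probability at most $32/(N\pi_{\min}^2)$. Now \eqref{eq:slab} gives $\mu_s(|m_k^s|\le r)\le Br$ for all $r>0$, where $B=8KM/\pi_{\min}$. Lemma~\ref{lem:bracket} with $\gamma=\log(N)/(2\sqrt N)$ yields, for every $\lambda$,
\[
|d_k-\hat d_k|\le\varepsilon:=2\Delta+(4K+B\log N)/\sqrt N .
\]
Changing $\theta_k$ by $h$ affects the set $\{g_\lambda=k\}$ only where $|m_k^s|\le|h|$, so it changes $d_k$ by at most $2B|h|$.

Suppose $v=|d_k(\lambda^T)|-\rho-\varepsilon>0$. After the appropriate coordinate is increased by $h$, its derivative in \eqref{eq:grad} is at most $-v+2Bh$. Integrating up to $h=v/(2B)$ gives $\Gamma(\lambda^T)\ge v^2/(4B)$. Hence
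\[
\U(\hat g_\rho)\le\rho+\varepsilon+2\sqrt{B\,\Gamma(\lambda^T)},
\]
and \eqref{eq:means} with $T=N^2$ gives the claim.

(ii) Let $\xi_1,\dots,\xi_K$ be independent standard Gumbel variables. The classical Gumbel-max identity states that
\[
q_k^s=\PP_\xi\big(\ell_k^s+\beta\xi_k>\ell_j^s+\beta\xi_j\text{ for all }j\ne k\big).
\]
Thus $q_k^s$ is an average of indicators of sets in $\mathcal A_s$, and $|\mu_sq_k^s-\hat\mu_sq_k^s|\le\Delta_s$. By Lemma~\ref{lem:step},
\begin{equation}\label{eq:soft}
\Big|\sum_ss\,\mu_sq_k^s(\cdot\,;\lambda^T)\Big|\le\rho+\Delta+\sqrt{\Gamma(\lambda^T)/\beta}.
\end{equation}
Maximize over $k$ and apply \eqref{eq:means}. \qed

\section{DETAILS ON THE DISCUSSION}\label{app:discussion}

\subsection{Size of the Box}

\begin{lemma}\label{lem:box}
If $C_\lambda\ge\max_s|\bar\pi_s|$, every minimizer of $H$ on $\Lambda$ minimizes $H$ on $\R_+^{2K}$. In particular, {\rm(A3)} holds if $C_\lambda\ge2$, $\sigma_\pi\le1/\sqrt N$ and $N\ge4$.
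\end{lemma}
\begin{proof}
At a minimizer $\lambda^*$ on $\Lambda$, a coordinate with negative derivative equals $C_\lambda$, and one with positive derivative equals $0$. Suppose $\hat d_k>\rho$ there. Then $\theta_k=C_\lambda$ by \eqref{eq:grad}. Since $\sum_j\hat d_j=0$, some $j$ has $\hat d_j<0$, which forces $\lambda_j^{(1)}=0$ and so $\theta_j\le0$. It follows that $s(\ell_k^s-\ell_j^s)\le|\bar\pi_s|-C_\lambda\le0$ everywhere. Hence $s(q_k^s-q_j^s)\le0$ and $\hat d_k\le\hat d_j$, a contradiction. The case $\hat d_k<-\rho$ is symmetric.

So $\nabla H(\lambda^*)\ge0$ and $\langle\nabla H(\lambda^*),\lambda^*\rangle=0$, and convexity gives the first claim. The second follows from $\PP(\max_s|\bar\pi_s|>2)\le2\sigma_\pi^2\le1/\sqrt N$.
\end{proof}

\subsection{Necessity of the Conditions}

\begin{proposition}\label{prop:necessary}
Let $K=2$, $\rho=0$, $\pi_{\min}=1/2$, $N\ge4$, $\sigma_\pi=1/N$ and $\lambda^1=0$. The following hold with an absolute constant $c$.
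\begin{itemize}
\item[(a)] For some scores with atoms, $\E\,\U(\hat g_\rho)\ge1/2-c/N$ for all values of the other parameters.
\item[(b)] For some scores satisfying {\rm(A1)}, $\liminf_{T\to\infty}\E\,\U(\hat g_\rho)\ge1-c/N$ if $C_\lambda<1/16$, and also if $\eta_t=T^{-2}$ for all $t$.
\item[(c)] For each $a\in(0,1]$, there are scores satisfying {\rm(A1)} such that, under {\rm(A2)} with $C_\lambda=2$ and $\beta\le a/48$,
\[
\liminf_{T\to\infty}\E\,\U(\hat g_\rho)\ge\frac{\beta}{16a}-\frac c{\sqrt N}.
\]
\end{itemize}
\end{proposition}

Suppose \eqref{eq:main} holds with $\gamma$ and $C_2$ independent of $\beta$, $T$ and the steps. Letting $T\to\infty$ and then $\beta\to0$ leaves the bound $C_1/\sqrt N$, which contradicts (a) and (b) for large $N$. In (c), take $\beta=16a(C_1+c+1)/\sqrt N$ with $N$ large. Then \eqref{eq:main} forces $\gamma\le\beta\log(C_2\sqrt N)$. So no pair $(\gamma,C_2)$ works for all $N$, and for fixed large $N$ no pair works for all $a$.

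\begin{proof}
Write $V_s=(\bar p_1-\bar p_2)(X,s)$ with $X\sim\mu_s$, and $\tau=\theta_1-\theta_2$. Then $m_1^s=\bar\pi_sV_s-s\tau$. We work on the event that $N_s\ge N/4$ and $\bar\pi_s\in[1/4,1]$ for both $s$. By Chebyshev's inequality, it has probability $1-\mathcal O(1/N)$.

(a) Let $\mu_1$ be a point mass with $V_1=0$, and let $V_{-1}$ be uniform on $\{-1,1\}$. All of group $1$ receives one label. If it is label $1$, then $\tau\le0$, and at least half of group $-1$ receives label $2$. The other case is symmetric.

(b) Let $sV_s$ be uniform on $[1/2,1]$. Then $\U(g_\lambda)=1$ whenever $|\tau|<1/8$. We always have $|\tau|\le2C_\lambda$. If $\eta_t=T^{-2}$, then at the last iterate $\E|\tau|\le2\E\|\lambda^T\|_2\le2G/T$.

(c) Let $W$ have density $2$ on $[-1/4,0]$ and $1$ on $[0,1/2]$. Let $V_s$ have the law of $saW$, and put $Y_s=a\bar\pi_sW$. With $\varphi(y)=1/(1+e^{-y})$, the true disparity and its softmax counterpart are
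\[
d_1=\sum_s\Big(\PP_W(Y_s>\tau)-\frac12\Big),\qquad
\Phi(\tau)=\sum_s\Big(\E_W\,\varphi\Big(\frac{Y_s-\tau}\beta\Big)-\frac12\Big).
\]
Each $Y_s$ has median $0$, and its density lies between $1/a$ and $8/a$ on its support. Hence $|d_1|\ge\min\{|\tau|/a,1/2\}$, and $\Phi$ is $(16/a)$-Lipschitz.

Next, $\int_0^r\varphi(-y)\,dy=\log2-\log(1+e^{-r})$ and $a\bar\pi_s/(4\beta)\ge3$. Integrating separately on the two sides of $0$ gives
\[
\Phi(0)\ge\sum_s\frac\beta{a\bar\pi_s}\Big(2\int_0^3\varphi(-y)\,dy-\log2\Big)\ge\frac\beta a .
\]
Together these facts imply $|d_1|\ge(\beta/a-|\Phi(\tau)|)/16$. By Lemma~\ref{lem:box}, our event is contained in $\mathcal E$. So by \eqref{eq:soft} and \eqref{eq:means}, the expectation of $|\Phi(\tau)|$ on it, at the last iterate, is at most $\mathcal O(1/\sqrt N)+o(1)$ as $T\to\infty$. This proves (c).
\end{proof}

\end{document}
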